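\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathcal{R}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\TV}{TV}

\title{Nonlinear Effects in Censored Quantile Regressions with a Discrete Instrument: How Much Censoring Can Identification Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control functions identify linear quantile effects under censoring. Without censoring, a discrete instrument can identify nonlinear effects. This paper studies how far the two results can be combined. We take the additive model of Wang (2026), replace its linear term by an unknown continuously differentiable function, and let the instrument take finitely many values.

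For every location-scale first stage, an arbitrarily small censoring probability can leave the marginal effect at lower quantiles unidentified at every point of a given compact interval, although the upper quantiles are uncensored. We also measure the loss. Suppose marginal effects are known to be bounded by one and a share $p$ of conditional quantiles is censored. In the worst case, the share of the interval on which the identified set is wider than $t\le 1/2$ has exact order $1$, $\min\{1,p/t\}$ or $\min\{1,p\ln(1/t)\}$. These orders arise when the first-stage lines are, respectively, parallel, concurrent at a regressor value in the interval, or neither parallel nor concurrent. Other first stages can do better. Suppose the first stage is acyclic, which an arbitrarily small perturbation achieves, and no instrument value has probability above $\bar\pi<1/2$ given the regressor. Then the marginal effect is point identified outside a set of probability $p/(1-2\bar\pi)$. The threshold $1/2$ cannot be raised.

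\medskip
\noindent Key words: Censored quantile regression, control function, discrete instrument, heteroskedasticity, partial identification

\noindent JEL code: C14, C24, C26
\end{abstract}

\section{Introduction}

Quantile regression \citep{kb78} lets the effect of a regressor differ across the ranks of the outcome. When the outcome is censored at zero, a positive conditional quantile is unaffected \citep{powell86}. When the regressor is endogenous, one can condition on a control variable \citep{lee07,in09}. \citet{bp07} and \citet{cfk15} join these two ideas, and \citet{wang26} develops the combination for heteroskedastic data. In Wang's model the endogenous regressor follows a location-scale equation, and each latent quantile is a linear term plus an unknown control function. As in \citet{chen18}, identification starts from an uncensored upper quantile and moves down in small steps. Observations with a censored quantile are discarded along the way, and the remaining ones need only satisfy a rank condition.

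Linearity is a natural restriction to relax. The Engel curve application of \citet{wang26} already adds a quadratic term. That paper also has a nonparametric extension, but it differentiates with respect to the instrument, and many instruments take only a few values. For uncensored outcomes, \citet{torg15} and \citet{df15} showed that a few values can suffice. Their argument compares units with the same first-stage rank under different instrument values and links these comparisons into chains. A binary instrument is enough if the two first-stage distributions cross, and heteroskedasticity supplies such a crossing. One might therefore expect the sequential method to extend to nonlinear effects, at least when censoring is rare and the instrument has several values.

Existing results do not settle the matter. The closest is \citet{ishihara21}, who bounds monotone or concave structural functions with a binary instrument and allows a censored outcome. That paper also shows that a pure binary shift leaves periodic functions undetermined. \citet{gunsilius26} treats multivariate models with a binary instrument, and \citet{sunada26} obtains optimal rates in an additive model with a continuous instrument. We know of no earlier result that relates the unidentified share of the population to the censored share.

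This paper makes three contributions. First, we show that the extension is impossible. For any location-scale first stage and any finite number of instrument values, an arbitrarily small amount of censoring can destroy identification of the marginal effect throughout a given compact interval (Theorem \ref{T1}). The true effect in the example can be linear, and Wang's initial and continuity conditions hold.

Second, we find the exact order of the worst-case loss when marginal effects obey a known bound (Theorem \ref{T2}). There are three regimes, determined by the form of the heteroskedasticity. With a censored share $p$, a non-vanishing share of the population can face identified sets of width of order $1$, $p$ or $e^{-c/p}$. In the last regime we also bound the unidentified share by a multiple of $p\ln(N+1)$ when the censored sets have at most $N$ pieces per unit length (Theorem \ref{T3}). An explicit design attains this order.

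Third, we trace the failure to the location-scale form. If the first stage satisfies an acyclicity condition and the conditional probabilities of the instrument values stay uniformly below one half, the unidentified share is at most a constant times the censored share (Theorem \ref{T4}). Three instrument values can be enough, and the threshold of one half is sharp (Theorem \ref{T5}).

The proofs borrow from ergodic theory. The affine group is amenable, so it has almost invariant finite subsets \citep{folner55}, and its orbits can be cut into finite pieces by deleting a small set \citep{ow80,cfw81}. Theorem \ref{T1} and our lower bounds rest on a smooth, quantitative form of this principle. The upper bounds use the map of \citet{renyi57} and the variation method of \citet{ly73}, which \citet{lm03} apply to maps with holes. The edge count behind Theorem \ref{T4} is a weighted form of an argument from percolation on trees and the theory of cost \citep{hagg97,gab00}. We prove the versions that we need.

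Section 2 sets out the model and the impossibility result. Section 3 studies the identified set as censoring vanishes. Section 4 turns to non-additive first stages. Section 5 works out two explicit designs, and Section 6 concludes. Proofs of the theorems are in the Appendix.

\section{Model and Identification}

As a running illustration, consider an Engel curve in a cash transfer experiment. The outcome $Y$ is the budget share of a good that some households do not buy, $R$ is log total expenditure, and $Z$ is the experimental arm. The transfer may change both the level and the dispersion of $R$. The researcher wants the slope of the Engel curve at a given rank and does not wish to fix its shape.

\bigskip
\noindent\textbf{Notations}: For a set $A$, $|A|$ is its Lebesgue measure and $\#A$ is its cardinality. Smooth means infinitely differentiable. We fix a compact interval $\Rb$ of regressor values with positive length. Constants $c,C,C_1,C_2$, and those implied by $\asymp$, depend only on $\Rb$ and on the first stage, including the laws of $Z$ and $\epsilon$, unless stated otherwise.

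\subsection{Model}

Omitting exogenous covariates, consider
\begin{align}
Y&=\max\{Y^*,0\},\label{m1}\\
Y^*&=g(R,U)+m(\epsilon,U),\label{m2}\\
R&=\ell_Z(\epsilon).\label{m3}
\end{align}

\begin{assumption}[Triangular Model]\label{A1}
$Z$, $\epsilon$ and $U$ are mutually independent. $Z$ takes the values $1,\dots,K$, where $K\ge2$, with positive probabilities $\pi_z$. $U$ is uniform on $(0,1)$, and $\epsilon$ has a continuous positive density $f$ on $\RR$. The maps $\ell_1,\dots,\ell_K$ are distinct increasing $C^1$ diffeomorphisms of $\RR$.
\end{assumption}

\begin{assumption}[Location-Scale First Stage]\label{A2}
$\ell_z(e)=h_z+\sigma_ze$ with $\sigma_z>0$.
\end{assumption}

Under Assumption \ref{A2} and with $g(r,u)=r\alpha(u)$, this is the semiparametric model of \citet{wang26}. The control variable there is $V=F_{R|Z}(R|Z)$, a strictly increasing function of $\epsilon$. The first stage is identified up to the normalization of $\epsilon$, so we treat it as known.

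A \emph{structure} is a pair $(g,m)$ of $C^1$ functions on $\RR\times(0,1)$ such that
\[
q_z(e,u)=g(\ell_z(e),u)+m(e,u)
\]
is strictly increasing in $u$ for all $(e,z)$. The quantile function of $Y$ given $(\epsilon,Z)=(e,z)$ is $\max\{q_z(e,\cdot),0\}$. By continuity, two structures generate the same law of $(Y,R,Z)$ if and only if these functions agree everywhere. We then call the structures \emph{equivalent}.

Fix a level $\tau\in(0,1)$. The censored sets and the \emph{censored share} are
\[
\mathcal C_z=\{e:q_z(e,\tau)\le0\},\qquad p_\tau=\Pr(\epsilon\in\mathcal C_Z).
\]
Note that $\tau p_\tau\le\Pr(Y=0)$. The target is the marginal effect $\nabla_rg(r,\tau)$. Its identified set $\mathcal I_\tau(r)$ collects the values $\nabla_r\tilde g(r,\tau)$ over all structures equivalent to the true one. Let $\NN_\tau$ be the open set of $r$ at which $\mathcal I_\tau(r)$ has more than one element.

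If $(g_1,m_1)$ and $(g_2,m_2)$ are equivalent to the true structure, then $\delta=(g_1-g_2)(\cdot,\tau)$ and $\mu=(m_2-m_1)(\cdot,\tau)$ satisfy
\begin{equation}\label{null}
\delta(\ell_z(e))=\mu(e)\qquad\text{for all $z$ and all } e\notin\mathcal C_z .
\end{equation}
We call any pair of $C^1$ functions satisfying \eqref{null} a \emph{null pair}.

When $p_\tau=0$, the sets $\mathcal C_z$ have empty interior, so $\delta$ is invariant under each map $\ell_z\circ\ell_{z'}^{-1}$. The chain argument of \citet{torg15} and \citet{df15} then applies. If Assumption \ref{A2} holds and two scales differ, one of these maps is a contraction, and iterating it shows that $\delta$ is constant. If the scales are equal and two differences $h_z-h_{z'}$ have an irrational ratio, $\delta$ has a dense set of periods and is again constant. In both cases $\NN_\tau$ is empty.

\subsection{Failure of identification}

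Given $\tau_0\in(0,1)$, let $\rho$ be a smooth function with $\rho'<0$ on $[0,\tau_0)$ and $\rho=0$ on $[\tau_0,1]$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Take any structure $(g,m)$, any $p\in(0,1)$ and any $0<\tau_1<\tau_0<1$. There is a smooth, compactly supported $\kappa\ge0$ with $\Pr(\kappa(\epsilon)>0)\le p$ such that $g$ and
\[
m^\circ(e,u)=m(e,u)-\kappa(e)\rho(u)
\]
form a structure with the following properties. For every $\tau\le\tau_1$ and every $r\in\Rb$:

(i) $\mathcal I_\tau(r)=\RR$;

(ii) for all but finitely many $r'$, the contrast $g(r,\tau)-g(r',\tau)$ is not identified.
\end{theorem}

The modification leaves $g$, the first stage and all quantiles above $\tau_0$ unchanged. It moves the law of the data by at most $p$ in total variation. So every structure lies arbitrarily close to one in which identification fails on all of $\Rb$.

\begin{example}\label{E1}
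Let $g(r,u)=r\alpha(u)$ for any $\alpha\in C^1[0,1]$, and let $m(e,u)=b(1+u)\sqrt{1+e^2}$. Under Assumption \ref{A2} and for large $b$, this is a structure with $q_z>0$ everywhere. After the modification, $\Pr(Y=0)\le p$ and $p_\tau\le p$. No quantile above $\tau_0$ is censored, and $\alpha$ and $m^\circ(e,\cdot)$ are Lipschitz. These are the initial and continuity conditions of \citet[Assumption ID2]{wang26}.

If linearity is imposed, $\alpha(\tau)$ is identified at every level from any $e$ with $\kappa(e)=0$ and $\ell_1(e)\ne\ell_2(e)$. If it is not imposed and two scales differ, the marginal effect is still identified at levels $\tau\ge\tau_0$. At levels $\tau\le\tau_1$ it is unidentified throughout $\Rb$. The sequential argument thus has its starting point but cannot be carried down to $\tau_1$.
\end{example}

To see the idea, take a narrow bump $\varphi$ and a finite set $\FF$ of affine maps, and let $\delta=\sum_{\gamma\in\FF}\varphi\circ\gamma$. If $\FF$ is almost unchanged by composition with each $\ell_z$, almost all terms of $\delta\circ\ell_z-\delta$ cancel. Censoring has to hide only the few that remain, while every term alters $g$.

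\begin{remark}
The same functions defeat the model $Y^*=g(R)+\varepsilon$ with $(\varepsilon,\epsilon)$ independent of $Z$. The proof gives a compact set $B$ of probability below $p$, and pairs $(\delta,\mu)$ bounded by one with $\delta\circ\ell_z=\mu$ off $B$. Let $\kappa=4$ on $B$, with $\kappa=0$ outside a small neighborhood. Then $1+U-\kappa(\epsilon)$ and $\delta(R)+1+U-\kappa(\epsilon)-\mu(\epsilon)$ produce the same $Y$. In this version all quantiles are censored on $B$, so the initial condition fails.
\end{remark}

\section{Asymptotic Properties of the Identified Set}

Theorem \ref{T1} allows arbitrarily steep alternatives. We now ask what the data reveal to a researcher who knows a bound on the marginal effect, normalized to one. Call a structure \emph{bounded} if $\sup_r|\nabla_rg(r,\tau)|\le1$. Let $w(r)\in[0,2]$ be the diameter of the set of values $\nabla_r\tilde g(r,\tau)$ over bounded structures equivalent to the true one. It is lower semicontinuous, being a supremum of continuous functions. The worst-case share with width above $t$ is
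\[
S(p,t)=\sup\ \Pr\{w(R)>t\mid R\in\Rb\},
\]
where the supremum is over bounded structures with $p_\tau\le p$.

The answer depends on the geometry of the lines $e\mapsto h_z+\sigma_ze$. They are \emph{parallel} if all $\sigma_z$ are equal. They are \emph{concurrent} if they pass through a common point $(e^*,r^*)$. A binary instrument always falls into one of these two cases.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Uniformly in $p\in(0,1]$ and $t\in(0,1/2]$:

(i) if the lines are parallel, $S(p,t)=1$;

(ii) if they are concurrent and $r^*\in\Rb$, $S(p,t)\asymp\min\{1,\,p/t\}$;

(iii) if they are neither parallel nor concurrent, $S(p,t)\asymp\min\{1,\,p\ln(1/t)\}$.

\noindent The lower bounds remain valid if the true structure must have $g(r,u)=r\alpha(u)$, $\Pr(Y=0)\le p$ and no censored quantile above $\tau_0$. Here $\tau_0\in(\tau,1)$ and $\alpha\in C^1[0,1]$ with $|\alpha(\tau)|\le1/2$ may be prescribed.
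\end{theorem}

Each comparison of two instrument values multiplies an error in the marginal effect by a ratio of scales. With parallel lines the ratio is one, so chains of comparisons do not shrink the error. With concurrent lines they do, but a chain that keeps shrinking it must approach $r^*$, where one short censored interval blocks it. In the third case such chains are spread over the whole interval, and each further step loses only a share of order $p$. Heteroskedasticity is therefore valuable here. It is most valuable when the location is not an affine function of the scale.

The censored sets in Theorem \ref{T1} may have very many pieces. In the third regime this is unavoidable. Say that a structure has \emph{at most $N$ pieces} if each $\mathcal C_z$ meets every closed interval of length one in a union of at most $N\ge1$ intervals. The next result needs no bound on the marginal effect.

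\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, with lines that are neither parallel nor concurrent. Every structure with at most $N$ pieces satisfies
\[
\Pr(R\in\NN_\tau\mid R\in\Rb)\le C\,p_\tau\ln(N+1).
\]
\end{theorem}

In this regime, losing identification on all of $\Rb$ requires $N+1\ge e^{c/p_\tau}$. Section 5 shows that the logarithm cannot be improved in general, and that no such bound holds for parallel lines.

\begin{remark}
Theorem \ref{T2} concerns pointwise marginal effects under a bound on the first derivative. Its lower bounds use narrow bumps. They say nothing about models with a known bound on higher derivatives of $g$, or about averages of the marginal effect over long intervals. The derivatives of $\kappa$ are bounded in each example, but not uniformly in $(p,t)$.
\end{remark}

\section{Extension: Non-additive First Stage}

We now drop Assumption \ref{A2}. Form a bipartite graph whose vertices are the control values $e\in\RR$ and the regressor values $r\in\RR$. For each $(e,z)$, an edge with label $z$ joins $e$ to $\ell_z(e)$. Each uncensored edge is one equation in \eqref{null}. Call the first stage \emph{acyclic} if the set of control values lying on a cycle has measure zero, where a double edge counts as a cycle. Using the continuous version of the conditional probability, define
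\[
\bar\pi=\max_z\sup_r\Pr(Z=z\mid R=r).
\]

\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold. If the first stage is acyclic and $\bar\pi<1/2$, then for every structure and every $\tau$,
\[
\Pr(R\in\NN_\tau)\le\frac{p_\tau}{1-2\bar\pi}.
\]
\end{theorem}

This bound covers the whole support of $R$. It needs no initial condition, no bound on the marginal effect and no restriction on the shape of the censored sets. The next theorem shows that its assumptions can be met, and that neither its order nor its threshold can be improved.

\begin{theorem}\label{T5}
Let Assumption \ref{A1} hold.

(i) Under Assumption \ref{A2}, for every $\zeta>0$ there is a smooth acyclic first stage $(\tilde\ell_z)$ with $|\tilde\ell_z-\ell_z|\le\zeta$ and $|\tilde\ell_z'-\ell_z'|\le\zeta$ everywhere. If $\ln f$ is Lipschitz, it can be chosen so that $\bar\pi$ also changes by at most $\zeta$.

(ii) For every first stage and $p\in(0,1)$, some structure has $p_\tau\le p$ and $\Pr(R\in\NN_\tau)\ge p\min_z\pi_z/2$.

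(iii) For every $\pi^*>1/2$ there is an acyclic first stage with $\bar\pi<\pi^*$ such that, for each $p\in(0,1)$, some structure has $p_\tau\le p$ and $\Pr(R\in\NN_\tau)\ge1-p$.
\end{theorem}

\begin{example}
Take three equally likely arms, standard logistic errors and $\ell_z(e)=h_z+e$, with $\Delta=\max_zh_z-\min_zh_z<\ln2$. Since $|(\ln f)'|\le1$, we have $\bar\pi\le1/(1+2e^{-\Delta})<1/2$. By Theorem \ref{T1}, arbitrarily rare censoring can destroy identification for almost the whole population. After an arbitrarily small nonlinear perturbation of the $\ell_z$, Theorems \ref{T4} and \ref{T5} limit the unidentified share to a constant times $p_\tau$, whatever the pattern of censoring.
\end{example}

\section{Two Explicit Designs}

In both designs $\epsilon$ is standard normal, $K=3$ and $\Rb=[0,1]$. We start from $g=0$ and $m=1+u$, and censor a $1$-periodic set $B$ by Lemma \ref{L1} of the Appendix. We take $\kappa$ periodic, supported on a slight enlargement of $B$, and unimodal on each component of that enlargement. Each $\mathcal C_z$ then has at most one interval per component of $B$, and $p_\tau\le C|B\cap[0,1]|$. Below, $\varphi$ is a narrow $1$-periodic bump supported in a set $A$, and $\mu=\delta$.

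\medskip
\noindent\textbf{Design I.} The maps $\ell_z(e)$ are $e$, $e+1$ and $e+\vartheta$, with $\vartheta$ irrational. Without censoring the marginal effect is identified everywhere. Let $A=[0,a]+\mathbb Z$ for a small $a>0$, and let $\delta(x)=\sum_{i=0}^{k-1}\varphi(x+i\vartheta)$. Then $\delta$ has period one and
\[
\delta(x+\vartheta)-\delta(x)=\varphi(x+k\vartheta)-\varphi(x).
\]
It is therefore enough to censor $B=A\cup(A-k\vartheta)$. For large $k$ the interiors of the sets $A-i\vartheta$, $i<k$, cover $\RR$. Given $r$, place the bump at a point $r+i\vartheta$ interior to $A$. The other terms vanish near $r$, so $\delta'(r)$ is arbitrary. Two arbitrarily short censored intervals per period thus give $\NN_\tau=\RR$.

\medskip
\noindent\textbf{Design II.} The maps are $e$, $e+1$ and $2e$, so Theorem \ref{T3} applies. Let $A=[\frac12,\frac12+2^{-l}]+\mathbb Z$ with $l\ge2$, and let $\delta(x)=\sum_{i=0}^{k-1}\varphi(2^ix)$. Again $\delta$ has period one, and
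\[
\delta(2x)-\delta(x)=\varphi(2^kx)-\varphi(x).
\]
We censor $B=A\cup2^{-k}A$. Per period, it has length at most $2^{1-l}$ and at most $2^k+1$ components. As in Design I, $\NN_\tau$ contains every irrational $r$ with $2^ir\in A$ for some $i<k$.

For $r$ uniform on $[0,1]$, the event $2^ir\in A$ says that the binary digits in places $i+1,\dots,i+l$ are $10\cdots0$. Any two of these events are either independent or almost surely disjoint. The second moment inequality gives
\[
|\NN_\tau\cap[0,1]|\ge\frac{k2^{-l}}{1+k2^{-l}}.
\]
Given $p\in(0,1]$ and $N\ge4$, take $2^{-l}$ to be a small multiple of $p$ and $k=\lfloor\log_2(N-2)\rfloor$. The structure has $p_\tau\le p$ and at most $N$ pieces. Its unidentified share is at least $c\min\{1,p\ln(N+1)\}$, which matches Theorem \ref{T3}.

\section{Conclusion}

For a linear effect, discarding the observations with censored quantiles preserves identification as long as a rank condition holds. For an unknown nonlinear effect and a discrete instrument, those observations may be the links that identify the effect everywhere else. Under a location-scale first stage, no positive censoring rate is safe in the worst case, although heteroskedasticity can make the resulting ambiguity small. Under an acyclic first stage with $\bar\pi<1/2$, the unidentified share is at most proportional to the censored share.

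Our results concern identification only. Rates of estimation on the identified region, and the worst-case loss under bounds on higher derivatives, remain to be determined.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs}

Lemma \ref{L1} turns a perturbation that satisfies \eqref{null} outside a set $B$ into an equivalent structure. Lemmas \ref{L2} and \ref{L3} construct such perturbations. Lemma \ref{L4} is the basis of the upper bounds.

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold. Let $(g,m)$ be a structure, let $0<\tau_1<\tau_0<1$, and let $B$ be a set on which each $q_z(\cdot,\tau_0)$ is bounded above. There is $D>0$ such that the following holds for every smooth $\kappa\ge0$ with $\kappa\ge D$ on $B$. The pair $(g,m-\kappa\rho)$ is a structure. If $\delta$ and $\mu$ are $C^1$, are bounded by one in absolute value, and satisfy $\delta\circ\ell_z=\mu$ off $B$ for all $z$, then some structure equivalent to this pair has $\tilde g(\cdot,u)=g(\cdot,u)+\delta$ for all $u\le\tau_1$.
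\end{lemma}

\begin{proof}
Fix $\tau_2\in(\tau_1,\tau_0)$ and a smooth $\chi$ with values in $[0,1]$ that equals one on $(0,\tau_1]$ and zero on $[\tau_2,1)$. Choose $D$ so that
\[
D\rho(\tau_2)\ge2+\max_z\sup_{e\in B}q_z(e,\tau_0),\qquad D|\rho'|\ge2|\chi'|\ \text{ on }[\tau_1,\tau_2].
\]
The function $q_z^\circ=q_z-\kappa\rho$ is strictly increasing in $u$. Put $\tilde g=g+\delta\chi$ and $\tilde m=m-\kappa\rho-\mu\chi$. Then
\[
\tilde q_z(e,u)=q_z^\circ(e,u)+\{\delta(\ell_z(e))-\mu(e)\}\chi(u).
\]
The expression in braces vanishes off $B$ and is at most two in absolute value. By the second condition on $D$, $\tilde q_z-q_z$ is nondecreasing in $u$, so $(\tilde g,\tilde m)$ is a structure. The functions $\tilde q_z$ and $q_z^\circ$ can differ only where $e\in B$ and $u<\tau_2$. There both are nonpositive, by the first condition on $D$.
\end{proof}

We refer to this operation as \emph{censoring $B$}. If $B$ is compact and $\Pr(\epsilon\in B)<p$, then $\kappa$ can be chosen compactly supported with $\Pr(\kappa(\epsilon)>0)\le p$.

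For a set $\FF$ of maps, write $\FF\ell_z=\{\gamma\circ\ell_z:\gamma\in\FF\}$. The slope of an affine map $\gamma$ is $\gamma'$.

\begin{lemma}\label{L2}
Let Assumption \ref{A2} hold. There are $C_1,C_2>0$ and, for each $n\ge1$, a finite nonempty set $\FF_n$ of increasing affine maps with
\[
\sum_z\#(\FF_n\triangle\FF_n\ell_z)\le\frac{C_1}{n}\,\#\FF_n,\qquad
\frac{\min_{\gamma\in\FF_n}\gamma'}{\max_{\gamma\in\FF_n}\gamma'}\ge e^{-C_2(n-1)}.
\]
If all $\sigma_z=1$, all slopes equal one. If all $h_z=0$, all the maps fix zero.
\end{lemma}

\begin{proof}
The multiplicative group generated by the $\sigma_z$ is finitely generated, abelian and torsion free. It therefore has a basis $\lambda_1,\dots,\lambda_d$, possibly empty. Let $\Sigma=\{\prod_i\lambda_i^{k_i}:0\le k_i<n\}$. Then $\#(\sigma_z\Sigma\setminus\Sigma)\le C\#\Sigma/n$ and $\min\Sigma/\max\Sigma\ge e^{-C_2(n-1)}$.

The additive group generated by the finitely many numbers $sh_z$, $s\in\Sigma$, also has a basis. A large enough box $\Lambda$ in that basis, containing zero, satisfies $\#((\Lambda+sh_z)\setminus\Lambda)\le\#\Lambda/n$ for all $s\in\Sigma$ and all $z$.

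Let $\FF_n=\{x\mapsto sx+b:s\in\Sigma,\ b\in\Lambda\}$. Composition with $\ell_z$ on the right sends $(s,b)$ to $(s\sigma_z,b+sh_z)$. Hence $\#(\FF_n\ell_z\setminus\FF_n)\le(C+1)\#\FF_n/n$. The two sets have equal size, so $C_1=2K(C+1)$ works. In the two special cases, $\Sigma=\{1\}$ and $\Lambda=\{0\}$ respectively.
\end{proof}

\begin{lemma}\label{L3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $p\in(0,1]$ and $n\ge1$. There are a compact set $B$ and a finite union of intervals $G$ with
\[
\Pr(\epsilon\in B)<p,\qquad \Pr(R\in G\mid R\in\Rb)\ge1-e^{-pn/(3C_1)},
\]
and with the following property. For each $r_0\in G$ there is $\gamma_0\in\FF_n$ such that, for every smooth $\varphi$ supported close enough to $y_0=\gamma_0(r_0)$, the terms of
\begin{equation}\label{sum}
\delta=\sum_{\gamma\in\FF_n}\varphi\circ\gamma
\end{equation}
have disjoint supports, and $\delta\circ\ell_z=\delta$ off $B$ for all $z$.
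\end{lemma}

\begin{proof}
Write $\FF=\FF_n$ and $\eta=C_1/n$. Some $\ell_z$ is not the identity, so it has infinite order and $\FF\ell_z\ne\FF$. Hence $\eta\#\FF\ge1$, and $\theta=p/(2\eta\#\FF)$ lies in $(0,1)$.

Take a compact interval that contains $\gamma(\Rb)$ for all $\gamma\in\FF$, and cut it into $M$ equal closed cells. Select each cell independently with probability $\theta$, and let $A$ be the union of the selected cells. Put
\[
B=\bigcup_z\ \bigcup_{\gamma\in\FF\triangle\FF\ell_z}\gamma^{-1}(A),\qquad G'=\bigcup_{\gamma\in\FF}\gamma^{-1}(A).
\]
The measure $\nu=\sum_z\sum_{\gamma\in\FF\triangle\FF\ell_z}\Pr(\gamma(\epsilon)\in\cdot\,)$ has no atoms, and its total mass is at most $\eta\#\FF$. So $\nu(A)$ has mean at most $p/2$, and its variance tends to zero as $M\to\infty$. Thus $\Pr(\epsilon\in B)\le\nu(A)<p$ with probability tending to one over the selection.

For all but finitely many $r\in\Rb$, the points $\gamma(r)$, $\gamma\in\FF$, are distinct. For large $M$ they lie in distinct cells, and then $r\in G'$ with probability at least $1-(1-\theta)^{\#\FF}\ge1-e^{-p/(2\eta)}$. By Fatou's lemma, the expectation of $\Pr(R\in G'\mid R\in\Rb)\,1\{\nu(A)<p\}$ has lower limit at least $1-e^{-p/(2\eta)}$. Some realization therefore has $\nu(A)<p$ and $\Pr(R\in G'\mid R\in\Rb)\ge1-e^{-p/(3\eta)}$. Fix it.

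Let $A_0$ be the set of interior points $y$ of $A$ at which the points $\gamma^{-1}(y)$, $\gamma\in\FF$, are distinct. It omits finitely many points of $A$. Let $G=\bigcup_{\gamma\in\FF}\gamma^{-1}(A_0)$. For $r_0\in G$, choose $\gamma_0$ with $y_0=\gamma_0(r_0)\in A_0$. If $\varphi$ is supported close enough to $y_0$, its support lies in $A$ and the terms of \eqref{sum} have disjoint supports. Finally,
\[
\delta\circ\ell_z-\delta=\sum_{\gamma\in\FF\ell_z\setminus\FF}\varphi\circ\gamma-\sum_{\gamma\in\FF\setminus\FF\ell_z}\varphi\circ\gamma,
\]
which vanishes off $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma \ref{L3} with $p/2$ in place of $p$. Take $n$ so large that $\Pr(R\in\Rb\setminus G)<p\min_z\pi_z/2$. The set $\Rb\setminus G$ is a finite union of intervals. It therefore lies in the interior of a compact set $E$ that satisfies the same inequality. The compact set $B'=\bigcup_z\ell_z^{-1}(E)$ has
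\begin{equation}\label{direct}
\Pr(\epsilon\in B')\le\sum_z\Pr(\ell_z(\epsilon)\in E)\le\frac{\Pr(R\in E)}{\min_z\pi_z}.
\end{equation}
So $B\cup B'$ has probability below $p$. Censor this set.

For $r_0\in G$, take $\delta=\mu$ as in \eqref{sum}. For $r_0\in\Rb\setminus G$, take $\mu=0$ and let $\delta$ be a single bump supported in $E$ near $r_0$. In both cases $\delta\circ\ell_z=\mu$ off $B\cup B'$. A bump of height at most one can have any derivative at a given point, however short its support. So Lemma \ref{L1} gives (i).

For (ii), choose the bump so that $\delta(r_0)=1$. The support of $\delta$ can be confined to any neighborhood of a finite set that depends only on $r_0$. For $r'$ outside this set we can therefore arrange $\delta(r')=0$.
\end{proof}

Under Assumption \ref{A2}, let $\Gamma$ be the group of affine maps generated by the $\ell_z\circ\ell_{z'}^{-1}$.

\begin{lemma}\label{L4}
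Let Assumptions \ref{A1} and \ref{A2} hold. For $\gamma\in\Gamma$ and a compact interval $I$, there is a set $H(\gamma,I)\subset I$ of measure at most $Cp_\tau$ such that every null pair satisfies
\[
\delta'(r)=\gamma'\,\delta'(\gamma(r))\qquad\text{for } r\in I\setminus H(\gamma,I).
\]
If the structure has at most $N$ pieces, $H(\gamma,I)$ is a union of at most $CN$ intervals. Here $C$ may also depend on $\gamma$ and $I$.
\end{lemma}

\begin{proof}
For $\gamma=\ell_z\circ\ell_{z'}^{-1}$, let $H(\gamma,I)=I\cap\ell_{z'}(\mathcal C_z\cup\mathcal C_{z'})$. The censored sets are closed. So \eqref{null} gives $\delta\circ\gamma=\delta$ near each $r\in I\setminus H(\gamma,I)$, and we differentiate. The bound on the measure holds because $\Pr(\epsilon\in\mathcal C_z)\le p_\tau/\pi_z$ and $f$ is bounded away from zero on compact sets. The count of intervals follows by covering $\ell_{z'}^{-1}(I)$ with unit intervals.

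The inverse of a generator is a generator. For a product, use
\[
H(\gamma_2\circ\gamma_1,I)=H(\gamma_1,I)\cup\gamma_1^{-1}\big(H(\gamma_2,\gamma_1(I))\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For the lower bounds we start from the uncensored structure of Example \ref{E1} with $|\alpha(\tau)|\le1/2$. We censor a compact set of probability below $p$, taking $\tau_1=\tau$. The resulting structure has the properties listed at the end of the theorem.

\medskip
\emph{Step 1. Lower bounds in (i) and (iii).}
Censor the set $B$ of Lemma \ref{L3}, and let $r_0\in G$. Choose $\varphi$ in \eqref{sum} so that $|\varphi'|$ is largest at $y_0$, and scale it so that $\sup|\delta'|=1/2$. If its support is short enough, $\sup|\delta|\le1$. By Lemma \ref{L1}, both $\delta$ and $-\delta$ give bounded equivalent structures. Hence
\begin{equation}\label{width}
w(r_0)\ge2|\delta'(r_0)|=\frac{\gamma_0'}{\max_{\gamma\in\FF_n}\gamma'}.
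\end{equation}
In case (i), first rescale $\epsilon$ so that all $\sigma_z=1$. Then $w\ge1$ on $G$, and letting $n\to\infty$ gives $S(p,t)=1$. In case (iii), take $n=\lceil\ln(1/t)/C_2\rceil$. Then $w\ge e^{-C_2(n-1)}>t$ on $G$, so
\[
S(p,t)\ge1-\exp\Big\{-\frac{p\ln(1/t)}{3C_1C_2}\Big\}\ge c\min\{1,p\ln(1/t)\}.
\]

\emph{Step 2. Lower bound in (ii).}
Translate $\epsilon$ and $R$ so that $e^*=r^*=0$. Then all $h_z=0$, and the maps in $\FF_n$ fix zero. Let $a=cp$, with $c$ so small that $a\le|\Rb|/4$ and
\[
B''=[-a,a]\cup\bigcup_z\ell_z^{-1}([-a,a])
\]
has probability below $p/2$. Apply Lemma \ref{L3} with $p/2$, and censor $B\cup B''$.

Let $r_0\in G$ with $|r_0|>a$. Delete from \eqref{sum} the terms with $|\gamma^{-1}(y_0)|<a$. For a narrow bump these terms are supported in $[-a,a]$, so the remaining sum satisfies $\delta\circ\ell_z=\delta$ off $B\cup B''$. Each remaining map has slope $|y_0|/|\gamma^{-1}(y_0)|\le|y_0|/a$, and $\gamma_0'=|y_0|/|r_0|$. The argument for \eqref{width} gives $w(r_0)\ge a/|r_0|$.

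Since $0\in\Rb$, $t\le1/2$ and $a\le|\Rb|/4$, the set $\{r\in\Rb:a<|r|<a/t\}$ has measure at least $\frac12\min\{a/t,|\Rb|/2\}$. The density of $R$ is bounded above and away from zero on $\Rb$. Letting $n\to\infty$ gives $S(p,t)\ge c\min\{1,p/t\}$.

\medskip
\emph{Step 3. Upper bound in (ii).}
The width $w(r)$ is the supremum of $|\delta'(r)|$ over a family of null pairs with $\sup|\delta'|\le2$. The group $\Gamma$ contains a map $\gamma$ with fixed point $r^*$ and slope $\lambda<1$. It maps $\Rb$ into itself. Let $H=H(\gamma,\Rb)$, and let $k$ be the least integer with $2\lambda^k\le t$.

If none of $r,\gamma(r),\dots,\gamma^{k-1}(r)$ lies in $H$, Lemma \ref{L4} gives $w(r)\le2\lambda^k\le t$. The remaining $r\in\Rb$ have measure at most
\[
\sum_{j=0}^{k-1}\lambda^{-j}|H|\le\frac{2|H|}{(1-\lambda)t}\le\frac{Cp}{t}.
\]

\emph{Step 4. Reduction of (iii) to an expanding map.}
Two lines have $\sigma_z>\sigma_{z'}$. Let $(e^*,r^*)$ now denote their intersection. The map $\gamma_1=\ell_z\circ\ell_{z'}^{-1}$ has slope above one and fixes $r^*$. Some line $z''$ misses $(e^*,r^*)$, so $\gamma_2=\ell_{z''}\circ\ell_z^{-1}$ moves $r^*$. Then $\gamma_2\gamma_1\gamma_2^{-1}$ and $\gamma_1$ have the same slope and different fixed points. Hence $\Gamma$ contains a translation by some $b>0$.

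Use the coordinate $x=(r-r^*)/b$, and write $\psi(x)=\delta'(r^*+bx)$. Taking a power of $\gamma_1$, we see that $\Gamma$ contains $x\mapsto x+1$ and $x\mapsto\beta x$ for some $\beta\ge4$. Let $Tx=\beta x \bmod 1$ on $[0,1)$. Each of its finitely many branches belongs to $\Gamma$. By Lemma \ref{L4}, there is $H\subset[0,1)$ with $|H|\le Cp_\tau$ such that every null pair satisfies
\begin{equation}\label{expand}
\psi(Tx)=\psi(x)/\beta\qquad\text{for } x\in[0,1)\setminus H .
\end{equation}
Finitely many intervals $[j,j+1)$ cover $\Rb$. For these $j$, all null pairs satisfy $\psi(x+j)=\psi(x)$ outside one subset of $[0,1)$ of measure at most $Cp_\tau$. It is therefore enough to bound the measure of $\{w>t\}$, or of $\NN_\tau$, within $[0,1)$.

For a step function $v\ge0$ on $[0,1)$, define $\LL v(y)=\beta^{-1}\sum_{Tx=y}v(x)$. This operator preserves order and integrals. Let $\TV$ denote total variation on $[0,1)$. Every branch of $T$ is onto, except possibly the last, which adds one jump. So
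\begin{equation}\label{ly}
\TV(\LL v)\le\tfrac14\{\TV(v)+\sup v\}.
\end{equation}
Since $|v-\int v|\le\TV(v)$, the right side is at most $\frac12\TV(v)+\frac14\int v$. Iteration gives
\begin{equation}\label{iter}
\Big|\LL^jv-\int v\Big|\le\TV(\LL^jv)\le2^{-j}\TV(v)+\tfrac12\int v .
\end{equation}

\emph{Step 5. Upper bound in (iii).}
By \eqref{iter}, $\frac12\le\LL^j1\le\frac32$. For measurable $E$ we have $|T^{-j}E|=\int_E\LL^j1$, and so $\frac12|E|\le|T^{-j}E|\le\frac32|E|$. Let $E$ be the part of $[0,1)$ where $w>t$, and let $k=\lceil\ln(2/t)/\ln\beta\rceil$. By \eqref{expand} and $|\psi|\le2$,
\[
T^{-k}E\subset\bigcup_{j=0}^{k-1}T^{-j}H .
\]
Hence $|E|\le3k|H|\le Cp\ln(1/t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use the notation of Step 4 above, which did not require a bounded structure. Now $H$ is a union of at most $M$ intervals, where $1\le M\le CN$. Put
\[
v_0=1,\qquad v_{k+1}=\LL(v_k1_{H^c}),\qquad a_k=\int v_k .
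\]
If $v_k(y)>0$, then $y=T^kx$ for some $x$ with $x,\dots,T^{k-1}x\notin H$. By \eqref{expand}, $|\psi(y)|\le\beta^{-k}\max_{[0,1]}|\psi|$ for every null pair. So each $y\in\NN_\tau\cap[0,1)$ has $v_k(y)=0$ for all large $k$.

Let $Q=4(2M+1)$ and $j=\lceil\log_2(4Q)\rceil$, so that $j\le C\ln(N+1)$. By Fatou's lemma it suffices to show
\begin{equation}\label{zero}
|\{v_{k+j}=0\}|\le16j|H|\qquad\text{for all }k\ge0 .
\end{equation}
We may assume $4j|H|\le1/2$, since otherwise the right side exceeds one.

\medskip
\emph{Step 1. The functions $v_k$ stay spread out.}
We claim that for all $k$,
\begin{equation}\label{cone}
a_k>0,\qquad \sup v_k\le4a_k,\qquad \TV(v_k)\le Qa_k .
\end{equation}
This is clear for $k=0$. Suppose it holds up to $k$. Then $a_{i+1}\ge(1-4|H|)a_i$ for $i\le k$. Hence $a_{k+1}\ge a_i/2>0$ whenever $\max\{0,k+1-j\}\le i\le k$.

Multiplying $v_k$ by $1_{H^c}$ adds at most $2M\sup v_k$ to its variation. So \eqref{ly} gives
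\[
\TV(v_{k+1})\le\tfrac14\{Qa_k+4(2M+1)a_k\}=\tfrac12Qa_k\le Qa_{k+1}.
\]
Now take $i=\max\{0,k+1-j\}$. Either $\TV(v_i)=0$, or $k+1-i=j$ and $2^{-j}\TV(v_i)\le a_i/4$. In both cases \eqref{iter} gives
\[
v_{k+1}\le\LL^{k+1-i}v_i\le\tfrac74a_i\le4a_{k+1}.
\]
This proves \eqref{cone}.

\medskip
\emph{Step 2. The zero sets are small.}
By \eqref{iter} and \eqref{cone}, $\LL^jv_k\ge a_k/4$ everywhere. The function $\LL^jv_k-v_{k+j}$ is nonnegative, and its integral is $a_k-a_{k+j}\le4j|H|a_k$. It is at least $a_k/4$ wherever $v_{k+j}=0$. This gives \eqref{zero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1. Reduction to one null pair.}
A compact subset of $\NN_\tau$ is covered by finitely many open sets $\{\delta_i'\ne0\}$, where the $(\delta_i,\mu_i)$ are null pairs. Null pairs form a linear space. By Fubini's theorem, a linear combination with independent normal coefficients almost surely has $\delta'\ne0$ almost everywhere on the union of these sets. By inner regularity, it is enough to show that each null pair satisfies $\Pr(\delta'(R)\ne0)\le p_\tau/(1-2\bar\pi)$.

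\medskip
\emph{Step 2. A weighted subgraph.}
Fix a null pair and $M>0$. Keep the control values $e\in[-M,M]$ with $\mu'(e)\ne0$ and the regressor values $r\in[-M,M]$ with $\delta'(r)\ne0$. Keep an edge $(e,z)$ if $e\notin\mathcal C_z$ and both endpoints are kept. Let $P_\epsilon$, $P_R$ and $P_0$ be the probabilities that the vertex $\epsilon$, the vertex $R$ and the edge $(\epsilon,Z)$ are kept.

Differentiating \eqref{null} gives
\begin{equation}\label{diff}
\delta'(\ell_z(e))\,\ell_z'(e)=\mu'(e)\qquad\text{for }e\notin\mathcal C_z .
\end{equation}
So an uncensored edge with both endpoints in $[-M,M]$ is kept as soon as one endpoint is kept. Hence
\begin{equation}\label{bd}
\max\{P_\epsilon,P_R\}\le P_0+p',\qquad p'=p_\tau+\Pr(\max\{|\epsilon|,|R|\}>M).
\end{equation}
Let $f_R$ be the density of $R$. Give the kept vertices $e$ and $r$, and the kept edges $(e,z)$, the respective weights
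\[
\frac{f(e)}{|\mu'(e)|},\qquad\frac{f_R(r)}{|\delta'(r)|},\qquad\frac{\pi_zf(e)}{|\mu'(e)|}.
\]
The weight of an edge is $\pi_z$ times that of its control endpoint, and $\pi_z\le\bar\pi$. By \eqref{diff}, the ratio of its weight to that of its regressor endpoint $r=\ell_z(e)$ is
\[
\frac{\pi_zf(e)}{\ell_z'(e)f_R(r)}=\Pr(Z=z\mid R=r)\le\bar\pi .
\]

\emph{Step 3. Counting within level sets.}
Call $\mu(e)$ the level of $e$, and $\delta(r)$ the level of $r$. By \eqref{null}, a kept edge joins vertices of the same level. By Sard's theorem, almost every $y$ is a regular value of both $\mu$ and $\delta$. Only finitely many kept vertices have such a level. Also, $\mu$ maps the null set of control values on cycles to a null set. So for almost every $y$, the kept vertices and edges of level $y$ form a finite forest.

Root each tree, and assign each edge to its endpoint farther from the root. No vertex is used twice. By Step 2, the total edge weight at level $y$ is at most $\bar\pi$ times the total vertex weight. Integrate over $y$ with the change of variables formula
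\[
\int\sum_{e:\,\mu(e)=y,\ \mu'(e)\ne0}\frac{v(e)}{|\mu'(e)|}\,dy=\int_{\{\mu'\ne0\}}v(e)\,de,\qquad v\ge0,
\]
and its analogue for $\delta$. This gives $P_0\le\bar\pi(P_\epsilon+P_R)$. By \eqref{bd}, $P_0\le2\bar\pi(P_0+p')$, and therefore
\[
P_R\le P_0+p'\le\frac{p'}{1-2\bar\pi}.
\]
Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
(i) We adapt the usual argument that generic homeomorphisms generate a free group \citep[see][]{ghys01}. Enumerate the bounded open intervals with rational endpoints by $j\ge1$. Let $\varphi_j\ge0$ be smooth and positive exactly on the $j$th interval, with derivatives of orders $0,\dots,j$ bounded by $2^{-j}$. For $0<\zeta_0<\min\{\zeta,\min_z\sigma_z\}$ and independent $U(0,1)$ variables $\xi_{zj}$, put
\[
\tilde\ell_z=\ell_z+\zeta_0\sum_j\xi_{zj}\varphi_j .
\]
These maps are smooth increasing diffeomorphisms within the required distance of the $\ell_z$. Moreover $|\tilde\ell_z^{-1}-\ell_z^{-1}|\le\zeta_0/\sigma_z$. If $\ln f$ is Lipschitz, the ratio of the new to the old density of $R$ given $Z=z$ therefore tends to one as $\zeta_0\to0$, uniformly in $r$ and in the coefficients. So $\bar\pi$ changes by at most $\zeta$ when $\zeta_0$ is small.

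Fix $e_0$. A cycle through $e_0$ visits distinct control values $e_0,\dots,e_{k-1}$. Its edges have labels $z_1,\dots,z_{2k}$ in order, with $z_1\ne z_{2k}$. Some $\varphi_j$ is positive at $e_0$ and zero at $e_1,\dots,e_{k-1}$. Fix the labels, the index $j$ and all coefficients except $\xi_{z_{2k}j}$. Suppose such a cycle exists for one value of this coefficient.

Changing that value alters none of the first $2k-1$ edges. Indeed, the first has a different label, and the others have control endpoints at which $\varphi_j=0$. Each vertex has exactly one edge of each label. So the path from $e_0$ with labels $z_1,\dots,z_{2k-1}$ still ends at the same regressor value. But $\tilde\ell_{z_{2k}}(e_0)$ moves, and the cycle no longer closes.

Each choice of labels and $j$ thus gives an event of probability zero, and there are countably many choices. Hence $e_0$ almost surely lies on no cycle. By Fubini's theorem the first stage is almost surely acyclic. In particular, its maps are distinct.

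\medskip
(ii) Start from $g=0$ and $m=1+u$. Take a compact interval $E$ with $\Pr(R\in E)=p\min_z\pi_z/2$. Censor $\bigcup_z\ell_z^{-1}(E)$, which has probability below $p$ by \eqref{direct}. Apply Lemma \ref{L1} with $\tau_1=\tau$, $\mu=0$ and $\delta$ supported in $E$. It shows that $\NN_\tau$ contains the interior of $E$.

\medskip
(iii) Take two equally likely instrument values, standard logistic errors, $\ell_1(e)=e$ and $\ell_2(e)=e+\Delta$ with $\Delta>0$. The graph is a disjoint union of infinite paths, so it is acyclic. For small $\Delta$ we have $\bar\pi\le1/(1+e^{-\Delta})<\pi^*$. Apply Theorem \ref{T1} to $g=0$ and $m=1+u$, with $\tau_1=\tau$ and an interval $\Rb$ of probability at least $1-p$.
\end{proof}

\end{document}
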